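# Oriented analytic generalized triangular forms and their state spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pavlichkov's generalized triangular form is a class of single-input control systems defined without coordinates, by means of a complete flag of foliations. We ask which manifolds are the state spaces of such systems, and we answer the question for real-analytic systems whose flag is orientable. A connected manifold of dimension $n\ge2$ carries such a system if and only if it is either noncompact and parallelizable, or diffeomorphic to $S^1\times S^{n-1}$. In particular, a simply connected manifold carries an analytic generalized triangular form if and only if it is noncompact and parallelizable. All these manifolds are realized with at most one singular link. A smooth generalized triangular form without singular links is a chain of integrators on $\mathbf R^n$ or on $S^1\times\mathbf R^{n-1}$.

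**Key words:** Nonlinear control, triangular form, flag of foliations, linear holonomy, Hopf manifold.

**Mathematics subject classification:** 93B10, 93B27, 93C10, 57R30, 37D15.

## 1. Introduction.

The triangular systems
$$\dot x_j=f_j(x_1,\dots,x_{j+1}),\quad j=1,\dots,n-1,\qquad \dot x_n=f_n(x_1,\dots,x_n,u)$$
go back to Korobov [8]. We call the dependence of $f_j$ on $x_{j+1}$ the $j$-th *link*. If all the derivatives $\partial f_j/\partial x_{j+1}$ and $\partial f_n/\partial u$ are nonzero, the system is locally feedback linearizable [6], [7]. Singular links were studied in [2], [13], and a recent local classification is given in [18]. On $\mathbf R^n$, surjectivity of the links can replace regularity in theorems on global controllability [9] and global stabilization [12].

Pavlichkov [11] expressed this surjectivity without coordinates. He called the resulting class the generalized triangular form and proved its global controllability. His definition is stated on a simply connected manifold and makes sense on any manifold, but the examples in [11] all live on $\mathbf R^n$. One of them shows that global triangular coordinates need not exist, and [11] leaves open how far the new class departs from the old one.

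We therefore ask which state spaces actually occur. The closest earlier results that we know concern global feedback linearization, where all the links are regular [1], [3], [13]. The definition in [11] forces the tangent bundle to split into line bundles. It also imposes a surjectivity condition on every leaf of $n-1$ nested foliations, and the problem is to find the topological meaning of that condition.

For analytic systems with an orientable flag the answer has two parts. On a noncompact manifold the condition imposes no further restriction. We show this by modifying an immersion into $\mathbf R^n$, provided by Hirsch's theorem, infinitely many times near infinity. On a compact manifold the condition leaves only $S^1\times S^{n-1}$. For $n\ge3$ the reason is that the control vector field must have exactly two closed orbits, with every other orbit running from one to the other.

The compact case is proved for all smooth systems with an orientable flag whose first $n-2$ links have finite order at every point. We do not know whether other compact manifolds occur when links of infinite order, or data of finite smoothness, are allowed.

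## 2. Notation, and preliminaries.

Throughout, $M$ is a connected manifold without boundary, of dimension $n\ge2$. Smooth means $C^\infty$, and analytic means real-analytic. A *flag* on $M$ is a sequence of integrable distributions
$$TM=E_0\supset E_1\supset\dots\supset E_{n-1},\qquad \operatorname{codim}E_j=j.$$
It is *oriented* if all the $E_j$, including $E_0$, are orientable. A leaf of $E_j$ is called a *$j$-leaf*, so $j$ is its codimension. Local coordinates are *canonical* if $E_j=\operatorname{span}(\partial_{j+1},\dots,\partial_n)$ for all $j$. The level sets of $(x_1,\dots,x_j)$ in a canonical cube are the *$j$-plaques*.

We write $[\xi]_j$ for the class of a vector $\xi$ modulo $E_j$, and put $N_j=E_{j-1}/E_j$. Along each $j$-leaf the bundle $TM/E_j$ has the flat Bott connection, for which $[\partial_1]_j,\dots,[\partial_j]_j$ are parallel in all canonical coordinates. The parallel transport, or linear holonomy, along a path $\gamma$ in the leaf is denoted by $P_\gamma$. It preserves the line bundle $N_j$.

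An immersion $x=(x_1,\dots,x_n):M\to\mathbf R^n$ defines global fields $\partial_1,\dots,\partial_n$ and an oriented flag. Its $j$-leaves are the components of the fibres of $(x_1,\dots,x_j)$. They are closed in $M$. They are also noncompact, because $x_n$ has no critical points on them.

We use the following known results.

**(I)** (Hirsch [5].) A connected noncompact parallelizable $n$-manifold admits a smooth immersion into $\mathbf R^n$.

**(II)** (Grauert [4].) Every analytic manifold is a closed analytic submanifold of some $\mathbf R^d$. Consequently, diffeomorphic analytic manifolds are analytically diffeomorphic.

**(III)** (Pesin's stable manifold theorem; see [14].) Let $\Phi^t$ be a smooth flow without rest points on a compact $n$-manifold. Let $\mu$ be an ergodic invariant probability measure whose $n-1$ Lyapunov exponents normal to the flow are negative. Then $\mu$-almost every point is the centre of an $(n-1)$-disc $W$, transverse to the flow, such that $\operatorname{diam}\Phi^t(W)\to0$ as $t\to+\infty$.

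**(IV)** (Sternberg [15].) A smooth germ $(\mathbf R,0)\to(\mathbf R,0)$ whose derivative at $0$ lies in $(0,1)$ is smoothly conjugate to its linear part.

## 3. Main result.

A system
$$\dot x=a(x)+\beta(x,u)\,b(x),\qquad x\in M,\quad u\in\mathbf R,\tag{1}$$
is a *generalized triangular form* if there is a flag with the following properties.

**(A)** *The field $b$ spans $E_{n-1}$ at every point, and $\beta(x,\mathbf R)=\mathbf R$ for all $x$.*

**(B)** *For every $p\in M$ and every $j=1,\dots,n-1$,*
$$\{P_\gamma^{-1}[a(q)]_j-[a(p)]_j\}=N_j(p),$$
*where $\gamma$ runs over the paths in the $j$-leaf that start at $p$, and $q$ is the end point of $\gamma$.*

These are conditions (A), (B1), (B2) of [11], with $\Delta_k=E_{n-1-k}$. Indeed, a composition $\Phi$ of flows of local sections of $E_j$ acts on $TM/E_j$ by the linear holonomy along the corresponding broken trajectory. Every path in a leaf is homotopic in that leaf to such a trajectory.

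Locally $E_{j-1}$ is spanned by $E_j$ and one field $\Phi_*a-a$. By induction, the flag is smooth, or analytic, whenever $a$ and $b$ are, and we then call the form smooth, or analytic. We call the form *oriented* if its flag is oriented.

By (B), in canonical coordinates $a=\sum f_j\partial_j$ with $f_j=f_j(x_1,\dots,x_{j+1})$ for $j<n$. Hence
$$[a]_j\ \text{ is parallel along the $(j+1)$-leaves},\qquad j=1,\dots,n-2.\tag{2}$$

**Definition 3.1** *The order $m_j(p)$ of the $j$-th link is the least $m\ge1$ such that $\partial_{j+1}^mf_j(p)\ne0$, and is infinite if there is no such $m$. The link is regular if $m_j\equiv1$, and singular otherwise. The form is of finite type if $m_1,\dots,m_{n-2}$ are finite everywhere.*

On a $j$-plaque, a change of canonical coordinates reparametrizes $x_{j+1}$ and replaces $f_j$ by $c+c'f_j$, where $c$ and $c'=\partial\tilde x_j/\partial x_j\neq0$ are constants. Therefore $m_j$ does not depend on the coordinates. Neither does the nonzero tensor
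$$\partial_{j+1}^mf_j\;dx_{j+1}^{\otimes m}\otimes[\partial_j]_j\in\operatorname{Hom}(N_{j+1}^{\otimes m},N_j),\qquad j\le n-2,\tag{3}$$
at the points where $m_j=m$. The function $m_j$ is upper semicontinuous. For $j\le n-2$ it is constant along the $(j+1)$-leaves, and (3) is parallel along them.

An analytic form is of finite type. Otherwise $[a]_j$ would be parallel on a $j$-plaque, hence on a whole $j$-leaf, contrary to (B).

**Remark 3.1.** Given an immersion $x:M\to\mathbf R^n$ and a function $g$ on $M$, consider the system
$$\dot x_1=x_2,\ \ \dots,\ \ \dot x_{n-2}=x_{n-1},\qquad \dot x_{n-1}=g,\qquad \dot x_n=u\tag{4}$$
on $M$. The linear holonomy is the identity in the frame $\partial_1,\dots,\partial_n$. So (4) is an oriented generalized triangular form provided that $x_{j+1}$ maps every $j$-leaf onto $\mathbf R$ for $j=1,\dots,n-2$, and $g$ maps every $(n-1)$-leaf onto $\mathbf R$.

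**Example 3.1** These conditions hold for the inclusion $\mathbf R^n\setminus\{0\}\subset\mathbf R^n$ and $g=|x|\sin\log|x|$. Replace the control field $\partial_n$ by $b=|x|\partial_n$. Then $a$ and $b$ are invariant under $x\mapsto e^{2\pi}x$. They descend to an oriented analytic generalized triangular form on the quotient, which is the Hopf manifold $S^1\times S^{n-1}$.

We can now list all the state spaces of oriented analytic forms.

**Theorem 3.1** *A connected analytic manifold of dimension $n\ge2$ carries an oriented analytic generalized triangular form if and only if it is either noncompact and parallelizable, or diffeomorphic to $S^1\times S^{n-1}$. In both cases the form can be chosen so that its first $n-2$ links are regular.*

Conditions (A) and (B) lift to coverings, and every flag becomes oriented on a finite covering. This gives the following corollary, in which orientability is not assumed.

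**Corollary 3.1** *A simply connected manifold of dimension $n\ge2$ carries an analytic generalized triangular form if and only if it is noncompact and parallelizable. A compact manifold that carries an analytic generalized triangular form is finitely covered by $S^1\times S^{n-1}$.*

Thus $SO(3)$ and the tori of dimension at least $3$ carry no analytic generalized triangular form, but each of them does once a point is removed. So do all connected open subsets of $\mathbf R^n$, the Whitehead manifold, and every exotic $\mathbf R^4$. The last two kinds of state space are contractible, yet on them no smooth static feedback makes a point globally asymptotically stable, because a domain of attraction is diffeomorphic to $\mathbf R^n$ [17].

The one singular link in theorem 3.1 cannot be dispensed with. The following statement is a variant, under conditions (A) and (B), of the global linearization theorems of [3], [13].

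**Theorem 3.2** *Suppose that all $n-1$ links of a smooth generalized triangular form are regular. Then a diffeomorphism of $M$ onto $\mathbf R\times\mathbf R^{n-1}$ or onto $S^1\times\mathbf R^{n-1}$ brings the system to the form $\dot x_j=x_{j+1}$ for $j<n$, $\dot x_n=\tilde\beta(x,u)$, where $\tilde\beta(x,\mathbf R)=\mathbf R$.*

Theorem 3.2 is proved in section 7.3. The rest of the paper proves theorem 3.1.

## 4. The reduction of the main result to an immersion theorem and a rigidity theorem.

**Theorem 4.1.** *Let $M$ be analytic, noncompact and parallelizable. There is an analytic immersion $x:M\to\mathbf R^n$ such that $x_{j+1}$ maps every $j$-leaf onto $\mathbf R$ for $j=1,\dots,n-2$.*

**Theorem 4.2.** *Let $M$ be compact, $n\ge3$, and let (1) be an oriented smooth generalized triangular form of finite type. Then $b$ has exactly two closed orbits. Both are hyperbolic, one is repelling and one is attracting, and every other orbit runs from the first to the second. Moreover, $M$ is diffeomorphic to $S^1\times S^{n-1}$.*

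We first deduce theorem 3.1. Suppose that $M$ carries an oriented analytic form. Then $TM\cong N_1\oplus\dots\oplus N_{n-1}\oplus E_{n-1}$ is a sum of orientable line bundles, so $M$ is parallelizable. If $M$ is compact and $n=2$, it is therefore a torus. If $M$ is compact and $n\ge3$, theorem 4.2 applies.

Conversely, example 3.1 and (II) settle the case of $S^1\times S^{n-1}$. Let $M$ be noncompact and parallelizable, and take the immersion of theorem 4.1. By (II) there is a proper analytic function $h:M\to[0,\infty)$. Each $(n-1)$-leaf is connected, closed and noncompact, so $h$ takes all sufficiently large values on it. Hence $g=h\sin h$ maps it onto $\mathbf R$, and (4) is the required system.

## 5. Proof of theorem 4.1.

The geometric step is the following lemma, whose proof is given in section 7.1.

**Lemma 5.1.** *Let $M$ be noncompact, let $\phi:M\to\mathbf R^n$ be a smooth immersion, let $C\subset M$ be compact, and let $1\le j\le n-2$. There is a smooth immersion $\psi$, equal to $\phi$ near $C$, such that $\psi_{j+1}$ maps onto $\mathbf R$ every $j$-leaf of $\psi$ that meets $C$.*

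We alternate this lemma with the Gaussian approximation used by Whitney [16]. By (II), regard $M$ as a closed analytic submanifold of $\mathbf R^d$, and put $M_k=M\cap\{|y|\le k\}$. We may arrange that $M_1=\emptyset$. Give $C^\infty(M,\mathbf R^n)$ the metrizable topology of $C^1$ convergence on compact sets.

Let $\mathcal O_k$ consist of the maps $\psi$ that have rank $n$ on $M_k$ and satisfy the following condition for each $j=1,\dots,n-2$:

> every $p\in M_k$ can be joined to a point where $\psi_{j+1}>k$, and to a point where $\psi_{j+1}<-k$, by paths along which $\psi$ has rank $n$ and $\psi_1,\dots,\psi_j$ are constant.

For each $j$ this condition is open. Indeed, the paths may be taken to be lifts of polygonal lines in $\mathbf R^n$. If $(p',\psi')$ is close to $(p,\psi)$, the same lines, translated so as to start at $\psi'(p')$, lift through $\psi'$ from $p'$. Compactness of $M_k$ then gives one neighborhood of $\psi$ that works for all $p$.

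An open condition survives all changes made outside a sufficiently large compact set. Applying lemma 5.1 for $j=1,\dots,n-2$ in turn, with growing compact sets, we obtain:
$$\text{every immersion agrees, near any given compact set, with an immersion in }\mathcal O_k.\tag{5}$$

We construct smooth immersions $\phi^k$, closed neighborhoods $\mathcal U_k$ of $\phi^k$, and entire maps $w^k:\mathbf C^d\to\mathbf C^n$, real on $\mathbf R^d$, such that
$$\phi^k=w^k\ \text{on }M_{k+1},\qquad \mathcal U_{k+1}\subset\mathcal U_k\cap\mathcal O_{k+1},\qquad |w^{k+1}(z)-w^k(z)|<2^{-k}\ \text{for }|z|<k/3.\tag{6}$$
Take $\phi^0$ from (I), and put $w^0=0$ and $\mathcal U_0=C^\infty(M,\mathbf R^n)$.

Suppose that step $k$ is done. Choose a smooth compactly supported map $r:\mathbf R^d\to\mathbf R^n$ that vanishes for $|y|\le k$ and equals $\phi^k-w^k$ on $M_{k+2}$. The maps
$$r_\lambda(z)=(\lambda/\pi)^{d/2}\int_{\mathbf R^d}e^{-\lambda\sum(z_i-y_i)^2}r(y)\,dy$$
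are entire, and they tend to $r$ in $C^1(\mathbf R^d)$ as $\lambda\to+\infty$. They tend to zero uniformly for $|z|<k/3$, because there $\operatorname{Re}\sum(z_i-y_i)^2\ge k^2/3$ whenever $|y|\ge k$.

Let $\chi$ be a smooth compactly supported function on $M$ equal to $1$ on $M_{k+2}$. For large $\lambda$, the map $w^{k+1}=w^k+r_\lambda$ satisfies the inequality in (6), and
$$\phi'=\phi^k+\chi\,(r_\lambda-r)$$
is an immersion in the interior of $\mathcal U_k$. It equals $w^{k+1}$ on $M_{k+2}$. By (5), we can change $\phi'$ outside a large compact set containing $M_{k+2}$ and get an immersion $\phi^{k+1}\in\mathcal O_{k+1}\cap\operatorname{int}\mathcal U_k$. Choose $\mathcal U_{k+1}$ inside this open set. This completes the induction.

By (6), the maps $w^k$ converge locally uniformly to an entire map. Its restriction $x$ to $M$ is analytic and is the limit of the $\phi^k$. Hence $x$ lies in every $\mathcal U_k$, and so in every $\mathcal O_k$. Thus $x$ is an immersion, and for $1\le j\le n-2$ the function $x_{j+1}$ is unbounded in both directions on each $j$-leaf. This proves theorem 4.1.

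## 6. Proof of theorem 4.2.

Fix a Riemannian metric on $M$, and let $\Phi^t$ be the flow of $b$. The words "orbit" and "invariant" refer to this flow. For a path $\gamma$ in a $j$-leaf, let $D_j(\gamma)$ be the norm of $P_\gamma|_{N_j}$. For the orbit segment from $p$ to $\Phi^t(p)$ we write $D_j(p,t)$. The sign $\asymp$ means that the ratio of the two sides lies between positive constants independent of the path.

Let $j\le n-2$, and let $X$ be a compact set on which $m_j$ has a constant value $m$. The norm of the parallel tensor (3) is continuous and positive on $X$. Hence
$$D_j(\gamma)\asymp D_{j+1}(\gamma)^m\quad\text{for paths $\gamma$ in $(j+1)$-leaves with end points in }X.\tag{7}$$

Put
$$Z_j=\{p\in M\mid a(p)\in E_j(p)\},\quad j=0,\dots,n-2,\qquad Z=Z_{n-2}.$$
These sets are compact, and $Z_0=M$. By (2), $Z_j$ is a union of $(j+1)$-leaves. In particular $Z$ is invariant. On $Z_{j-1}$ we have $[a]_j\in N_j$, so (B) says that the vectors $P_\gamma^{-1}[a(q)]_j$ fill the line $N_j(p)$. One of them is zero, and they are unbounded although $a$ is bounded. This gives two facts.

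$({\rm C_1})$ For $1\le j\le n-2$, every $j$-leaf contained in $Z_{j-1}$ meets $Z_j$.

$({\rm C_2})$ For every $p\in Z$ we have $\inf_{t\in\mathbf R}D_{n-1}(p,t)=0$.

**Lemma 6.1.** *Every minimal set $X\subset Z$ of the flow is a hyperbolic closed orbit, either attracting or repelling.*

**Proof of lemma 6.1.** By $({\rm C_2})$ and compactness, there is $T$ such that every $p\in X$ has a time $t$ with $|t|\le T$ and $D_{n-1}(p,t)<1/2$. Fix $p\in X$ and repeat this step. We obtain times $t_k$ with
$$|t_k|\le kT,\qquad D_{n-1}(p,t_k)<2^{-k}.$$
Necessarily $|t_k|\to\infty$. After passing to a subsequence, and reversing $b$ if necessary, we have $t_k\to+\infty$.

Write $\log D_j(p,t)=\int_0^t\ell_j(\Phi^s(p))\,ds$ with continuous functions $\ell_j$. A weak limit of the time averages over the segments $\Phi^{[0,t_k]}(p)$ is an invariant probability measure on $X$. It gives $\ell_{n-1}$ a mean of at most $-(\log2)/T$. So some ergodic measure $\mu$ on $X$ has $\int\ell_{n-1}\,d\mu<0$.

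For $j\le n-2$ the function $m_j$ is finite, invariant and upper semicontinuous, hence constant on $X$. By (7),
$$\int\ell_j\,d\mu=m_j\int\ell_{j+1}\,d\mu .$$
Thus all the means $\int\ell_j\,d\mu$ are negative. The linearized flow on $TM/E_{n-1}$ is triangular, and its diagonal entries act on $N_1,\dots,N_{n-1}$. These means are therefore the normal Lyapunov exponents of $\mu$.

Take a disc $W$ as in (III), centred at a point of $X$. Its centre is recurrent, because $X$ is minimal. For a suitable large $t$, the map $\Phi^t$ followed by the local projection along orbits sends $W$ into itself. By Brouwer's theorem $W$ meets a closed orbit. This orbit is asymptotic to $X$, so it equals $X$. Its normal exponents are those of $\mu$, and the lemma follows.

The attracting closed orbits given by lemma 6.1 will be called *sinks*, and the repelling ones *sources*. Let $B_+$ be the union of the basins of the sinks. Let $B_-$ be the union of the basins of the sources under the reversed flow. We shall show that these two open sets cover $M$. The tool is the following stability property, in which the leaf need not be compact.

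**Lemma 6.2.** *Let $1\le i\le n-2$, and let $\Lambda$ be an $(i+1)$-leaf such that $D_i$ is bounded on the set of all paths in $\Lambda$. Let $p\in\Lambda$ and $\varepsilon>0$. If $q$ is sufficiently close to $p$ in its $i$-plaque, then the whole $(i+1)$-leaf through $q$ lies within distance $\varepsilon$ of $\Lambda$.*

**Proof of lemma 6.2.** Let $\Psi^s$ be the flow of a unit section of $E_i$ orthogonal to $E_{i+1}$. For $y\in M$ put
$$R(y,s)=P_\gamma^{-1}[a(\Psi^s(y))]_i-[a(y)]_i\in N_i(y),$$
where $\gamma$ is the trajectory from $y$ to $\Psi^s(y)$. The function $R(y,\cdot)$ vanishes at $s=0$ to the finite order $m_i(y)$. By continuity and compactness there is $\delta>0$ such that
$$\max_{0\le s\le\varepsilon}|R(y,s)|\ge\delta,\qquad \max_{-\varepsilon\le s\le0}|R(y,s)|\ge\delta\qquad\text{for all }y\in M.\tag{8}$$
Let $C\ge1$ bound $D_i$ on the paths in $\Lambda$. Choose $\sigma\in(0,\varepsilon)$ such that $|R(p,s)|<\delta/C$ for $|s|\le\sigma$.

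Consider a path $y(t)$ in $\Lambda$ with $y(0)=p$. The requirement that $\Psi^{s(t)}(y(t))$ remain in one $(i+1)$-leaf is a scalar differential equation for $s(t)$, and $s\equiv0$ is a solution. By (2), $[a]_i$ is parallel along both $y(t)$ and $\Psi^{s(t)}(y(t))$. The connection on the $i$-leaf is flat, so $R(y(t),s(t))$ is parallel along $y(t)$. Therefore
$$|R(y(t),s(t))|\le C\,|R(p,s(0))|<\delta\qquad\text{whenever }|s(0)|\le\sigma .$$
As long as the solution $s_\sigma$ starting at $\sigma$ exists, the solutions starting in $[0,\sigma]$ fill the interval $[0,s_\sigma(t)]$. So (8) gives $s_\sigma(t)<\varepsilon$. The same argument applies to $[-\sigma,0]$. Thus every solution with $|s(0)|\le\sigma$ satisfies $|s(t)|<\varepsilon$ for all $t$.

The map $(y,s)\mapsto\Psi^s(y)$ is a local diffeomorphism from $\Lambda\times\mathbf R$ to the $i$-leaf. Since $M$ is compact, $\Lambda$ is complete, and the inverse of the differential of this map is bounded for $|s|\le\varepsilon$.

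Take $|s_0|\le\sigma$ and any path in an $(i+1)$-leaf starting at $\Psi^{s_0}(p)$. Lift it from $(p,s_0)$. By the estimate just proved, the lift stays in $|s|<\varepsilon$. It therefore has bounded speed and exists along the whole path. Hence the leaf through $\Psi^{s_0}(p)$ lies within distance $\varepsilon$ of $\Lambda$. These leaves fill a neighborhood of $p$ in its $i$-plaque, which proves the lemma.

**Lemma 6.3.** *$M=B_+\cup B_-$.*

**Proof of lemma 6.3.** The set $K=M\setminus(B_+\cup B_-)$ is compact and invariant. Suppose that it is nonempty. By lemma 6.1, $K\cap Z$ contains no minimal set, so $K\cap Z=\emptyset$. Fix $0<\varepsilon<\operatorname{dist}(K,Z)$. Every orbit outside $K$ accumulates on $Z$. Hence
$$\text{every invariant set within distance $\varepsilon$ of $K$ is contained in }K.\tag{9}$$

Let $j$ be the least index such that $K\cap Z_j=\emptyset$. Then $1\le j\le n-2$. Define sets $\Omega_i$ and $X_i=K\cap\Omega_i$, for $i=j,\dots,n-2$, by
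$$\Omega_j=Z_{j-1},\qquad \Omega_{i+1}=\Big\{p\in\Omega_i\ \Big|\ m_i(p)=\max_{X_i}m_i\Big\}.$$
Each $\Omega_i$ is a union of $i$-leaves. The orders are finite and upper semicontinuous, so $X_j\supset\dots\supset X_{n-2}$ are nonempty compact invariant sets.

On $X_j$ the section $[a]_j$ of $N_j$ has no zeros. By (2), $D_j(\gamma)\asymp1$ for paths in $(j+1)$-leaves with end points in $X_j$. The orders $m_j,\dots,m_{i-1}$ are constant on $X_i$, so repeated use of (7) gives
$$D_i(\gamma)\asymp1\quad\text{for paths $\gamma$ in $(i+1)$-leaves with end points in }X_i,\qquad i=j,\dots,n-2.\tag{10}$$

We claim that if $X_i$ contains an $(i+1)$-leaf, then it contains an $i$-leaf. Let $Y$ be the union of the $(i+1)$-leaves contained in $X_i$. It is closed, because its complement is the union of the leaves that meet the open set $M\setminus X_i$.

Let $p\in Y$, and let $q$ be close to $p$ in its $i$-plaque. By (10) and lemma 6.2, the $(i+1)$-leaf through $q$ lies within distance $\varepsilon$ of $K$. This leaf is invariant, so by (9) it lies in $K$. It also lies in $\Omega_i$, which contains the $i$-leaf through $p$. Thus $q\in Y$. So $Y$ meets each $i$-leaf in an open and closed subset, and the claim follows.

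The set $X_{n-2}$ contains an orbit, which is an $(n-1)$-leaf. Apply the claim for $i=n-2,n-3,\dots,j$, using $X_i\subset X_{i-1}$ between successive steps. We obtain a $j$-leaf in $K\cap Z_{j-1}$. By $({\rm C_1})$ it meets $Z_j$, contrary to the choice of $j$. This proves the lemma.

By lemma 6.3, finitely many basins cover $M$. A sink or a source lies in no basin other than its own, so there are finitely many sinks and sources.

Let $p\in B_+$ lie on no sink. Its $\alpha$-limit set contains no sink, since sinks are Lyapunov stable. That set therefore misses $B_+$ and lies in $B_-$, which implies $p\in B_-$. The symmetric statement holds as well. Thus $B_+$ is the complement of the sources, and $B_-$ is the complement of the sinks.

Since $n\ge3$, both complements are nonempty and connected. Basins of different sinks are disjoint, and so are basins of different sources. Hence there is exactly one sink and exactly one source.

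The last assertion of theorem 4.2 now follows from the next lemma, which is proved in section 7.2.

**Lemma 6.4.** *Let a compact manifold $M$, $n\ge3$, carry an oriented smooth flag, and let $b$ span $E_{n-1}$. Suppose that $b$ has a hyperbolic attracting closed orbit $\Gamma_+$ and a hyperbolic repelling closed orbit $\Gamma_-$, and that every other orbit runs from $\Gamma_-$ to $\Gamma_+$. Then $M$ is diffeomorphic to $S^1\times S^{n-1}$.*

## 7. Appendix

### 7.1. Proof of lemma 5.1.

Let $V$ be the union of the components of $M\setminus C$ that are not relatively compact. Then $M\setminus V$ is compact, so every $j$-leaf of $\phi$ meets $V$.

By a *box* we mean a compact subset of $V$ that $\phi$ maps diffeomorphically onto a product $X\times Y$ of closed coordinate cubes $X\subset\mathbf R^j$ and $Y\subset\mathbf R^{n-j}$. Translating and rescaling the components of $\phi$ gives coordinates $\xi$ in which the box is $[-3,3]^n$. Its *core* is $(-1,1)^n$.

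The union of the $j$-leaves that meet a core is open. So there are finitely many boxes $X_\alpha\times Y_\alpha$ such that every $j$-leaf through $C$ meets one of their cores. Replacing $Y_\alpha$ by a smaller cube does not change the set of leaves that meet the core. Choose two small cubes $Y_\alpha^+,Y_\alpha^-\subset Y_\alpha$ for each $\alpha$, all pairwise disjoint in $\mathbf R^{n-j}$.

We obtain pairwise disjoint boxes, each marked positive or negative, and every $j$-leaf through $C$ meets a core of each sign. In the negative boxes we reverse the sign of $\xi_{j+1}$.

In each box choose a compact convex body $B$ with smooth boundary such that
$$[-1,1]^n\subset B\subset(-2,2)^n\cap\{\xi_{j+1}\ge-1\}.$$
Define the *pocket*
$$\Pi=\{-1\le\xi_{j+1}<1,\ \ |\xi_i|<1\text{ for }i\ne j+1\}\subset B.$$
Its face $\xi_{j+1}=-1$ is an open subset of $\partial B$.

From the centre of each box draw a smooth ray in $V$, proper in $M$, that follows the positive $\xi_1$-axis until it leaves the box and meets no box afterwards. Such rays exist because the boxes do not disconnect any component of $V$. Since $n\ge3$, general position makes the rays embedded and pairwise disjoint, and makes the critical points of $\phi_1$ on them isolated.

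Let $S$ be the closed set formed by all the bodies and rays. Let $M'$ be the union of $M\setminus S$ and all the pockets. Then $M'$ is open in $M$. Each pocket is closed in $M'$, and its frontier in $M'$ is the face $\xi_{j+1}=-1$.

There is a diffeomorphism $e:M\to M'$ equal to the identity near $C$. We build its inverse in three steps, all performed inside $V$.

1. The union of $M\setminus S$ with the faces of the pockets is a manifold with boundary, and $M'$ is obtained from it by attaching an open external collar. Hence $M'\cong M\setminus S$.

2. In each box, a radial diffeomorphism that is the identity near the boundary of the box maps the complement of $B$ onto the complement of the centre. Hence $M\setminus S$ is diffeomorphic to the complement of the rays.

3. The rays have disjoint closed tubular neighborhoods $D^{n-1}\times[-1,\infty)$, in which the ray is $\{0\}\times[0,\infty)$. Let $\chi\ge0$ be a smooth function supported near the origin, with $\chi(0,0)=1$. The map
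$$(y,t)\mapsto\Big(y,\ t+\int_{-1}^t\frac{\chi(y,s)}{|y|^2+s^2}\,ds\Big)$$
is a diffeomorphism of the complement of the ray onto the whole tube, and it is the identity near the boundary. Hence the complement of the rays is diffeomorphic to $M$.

Choose a diffeomorphism $\tau:[-1,1)\to[-1,\infty)$ equal to the identity near $-1$. In each pocket, $\phi$ is an affine function of $\xi$. Replace $\xi_{j+1}$ by $\tau(\xi_{j+1})$ in this function, and leave $\phi$ unchanged on $M\setminus S$. The result is a smooth immersion $\phi':M'\to\mathbf R^n$ with the same first $j$ components as $\phi$.

Let $L$ be a $j$-leaf of $\phi$ that meets $C$. The set $L\cap S$ is the union of a closed discrete set and finitely many compact convex sets lying in the interiors of disjoint plaques. Since $\dim L\ge2$, the set $L\setminus S$ is connected. It contains $L\cap C$.

Take a point of $L$ in a positive core. The segment $-2<\xi_{j+1}<1$ through this point, parallel to the $\xi_{j+1}$-axis, lies in $L\cap M'$ and begins in $L\setminus S$. Along it $\phi'_{j+1}\to+\infty$. A negative core gives in the same way a segment along which $\phi'_{j+1}\to-\infty$. So $\phi'_{j+1}$ maps the $j$-leaf of $\phi'$ containing $L\cap C$ onto $\mathbf R$. The immersion $\psi=\phi'\circ e$ proves lemma 5.1.

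### 7.2. Proof of lemma 6.4.

The manifold $M$ is the union of two tubular neighborhoods of circles. We use the flag to identify the gluing map.

Let $F_\pm$ be the return map of $\pm b$ at $\Gamma_\pm$, written in canonical coordinates on a transversal. It is a germ at $0\in\mathbf R^{n-1}$ whose $i$-th component depends only on $x_1,\dots,x_i$. The diagonal entries of its linear part lie in $(0,1)$. By (IV) we may assume that its first component is linear. After a diagonal rescaling, its linear part has norm less than $1$.

Multiply the nonlinear part of the $i$-th component by a cutoff function of $x_1,\dots,x_i$ with sufficiently small support. This extends $F_\pm$ to a triangular contracting diffeomorphism of $\mathbf R^{n-1}$. Rescale $b$ so that both return times equal $1$ near $\Gamma_\pm$. Then the basin of $\Gamma_\pm$, with the field $\pm b$ and the flag, is the suspension of $F_\pm$.

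The nonclosed orbits form a compact manifold $\Sigma$, on which $E_{n-2}$ induces a foliation by curves. We obtain two infinite cyclic coverings
$$\pi_\pm:\mathbf R^{n-1}\setminus\{0\}\to\Sigma$$
with deck generators $F_\pm$. In both of them this foliation lifts to the lines parallel to the last axis, that axis itself being divided into two half-lines.

*The two coverings are equivalent.* For $n\ge4$ both are universal. For $n=3$, let $\xi_\pm$ be the pullbacks of $x_1$ to the universal covering of the torus $\Sigma$. The subgroup of $\pi_1(\Sigma)$ corresponding to $\pi_\pm$ is the stabilizer of the function $\xi_\pm$. So it suffices to show that $\xi_+$ and $\xi_-$ are proportional.

Both functions vanish exactly on the preimage of the two closed leaves. This preimage cuts the universal covering into a chain of strips. On the union of one of its lines with the two adjacent open strips, each $\xi_\pm$ is a submersion onto $\mathbf R$ whose fibres are the leaves. There $\xi_+=\theta\circ\xi_-$, where $\theta$ is a diffeomorphism of $\mathbf R$ fixing $0$.

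A generator of the stabilizer of that line multiplies $\xi_+$ and $\xi_-$ by positive constants different from $1$. Differentiation at $0$ shows that the two constants are equal. So $\theta$ commutes with a linear contraction, and is therefore linear. Consecutive unions overlap in a strip, so $\xi_+=c\,\xi_-$ with a single constant $c$.

*A common model for the two tubes.* We now have a diffeomorphism $H$ of $\mathbf R^{n-1}\setminus\{0\}$ that preserves the foliation by lines and satisfies $\pi_+H=\pi_-$ and $HF_-=F_+^{\pm1}H$. Put $\bar x=(x_1,\dots,x_{n-2})$.

The first $n-2$ components of $H$ are constant on each line $\bar x=\mathrm{const}\ne0$. By continuity they are also constant on the punctured axis. The same holds for $H^{-1}$, so $H$ induces a diffeomorphism $\bar H$ of $\mathbf R^{n-2}$. The maps $F_\pm$ induce contractions $\bar F_\pm$ of $\mathbf R^{n-2}$. Hence the exponent above is $+1$, and $\bar H(0)=0$. Using $\bar H$ as a change of coordinates in the model of $\Gamma_-$, we may assume that
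$$\bar F_-=\bar F_+=:\bar F,\qquad \bar x\circ H=\bar x,\qquad HF_-=F_+H.\tag{11}$$

Let $\bar B$ be the suspension of $\bar F$, and let $\bar\Gamma$ be its closed orbit. Near $\bar\Gamma$ choose a function $\rho$, positive definite and quadratic on the transversals, such that $\dot\rho\le-c\rho$ with $c>0$.

Each basin is a bundle over $\bar B$ with oriented fibre $\mathbf R$. It can therefore be identified with $\bar B\times\mathbf R$ in such a way that $\Gamma_\pm=\bar\Gamma\times\{0\}$. The fields $b$ and $-b$ become two lifts $v_+$ and $v_-$ of the suspension field. Let $\eta$ be the coordinate on $\mathbf R$. Multiplying $\eta$, in each identification, by a positive function of the suspension angle, we get
$$v_\pm\eta=-c_\pm\eta+O(\sqrt\rho+\eta^2),\qquad c_\pm>0.$$
For small $\kappa>0$, and then small $\varepsilon>0$, the function $\rho+\kappa\eta^2$ is a strict Lyapunov function for both fields on
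$$U=\{\rho+\kappa\eta^2\le\varepsilon\}\cong S^1\times D^{n-1}.$$
Thus $M$ is diffeomorphic to two copies of $U$ glued by the diffeomorphism $G$ of $\partial U$ obtained by following the orbits of $b$.

*The gluing map.* The covering $\mathbf R^{n-2}\times\mathbf R\to\bar B$ induces a cyclic covering of $\partial U$, on which $\bar x$ is defined. Following either field $v_\pm$ identifies this covering with $\mathbf R^{n-1}\setminus\{0\}$. The identification preserves $\bar x$ and turns the deck generator into $F_\pm$. By (11), $G$ has a lift that preserves $\bar x$ and commutes with the deck transformations.

The level curves of $\bar x$ descend to the orbits of a flow $\varphi^t$ without rest points on $\partial U$. The reflection $\eta\mapsto-\eta$ of $U$ preserves $\bar x$ and reverses the direction of these curves. After composing $G$ with it if necessary, we may assume that $G$ preserves their direction. The lift then maps each line $\bar x=\mathrm{const}\ne0$ increasingly onto itself. By continuity it preserves each of the two half-lines $\bar x=0$.

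It follows that $G(z)=\varphi^{t(z)}(z)$, where $t$ is smooth on the covering and invariant under the deck transformations. So $G$ is a shift along a flow, as in [10]. The derivative $\dot t$ of $t$ along $\varphi$ satisfies $1+\dot t>0$, and hence $1+s\dot t>0$ for $0\le s\le1$.

The maps $G_s(z)=\varphi^{st(z)}(z)$ are therefore local diffeomorphisms of the compact connected manifold $\partial U$. They are homotopic to the identity, so they are diffeomorphisms. Thus $G$ is isotopic to the identity, and $M$ is the double of $U$, which is $S^1\times S^{n-1}$. This proves lemma 6.4 and completes the proofs of theorems 4.2 and 3.1.

### 7.3. Proof of theorem 3.2.

Let $x_1$ be a local first integral of $E_1$ with $dx_1\ne0$. Since all the links are regular, the Lie derivatives $x_j=L_a^{j-1}x_1$, $j=1,\dots,n$, are canonical coordinates. In them $f_j=x_{j+1}$ for $j<n$.

Let $L$ be a $1$-leaf with universal covering $\tilde L$, and continue the germ of $x_1$ along $L$ by holonomy. Then $(x_2,\dots,x_n)$ defines a local diffeomorphism $\tilde L\to\mathbf R^{n-1}$. By (B), for $j=1,\dots,n-1$ the function $x_{j+1}$ maps every component of every fibre of $(x_2,\dots,x_j)$ onto $\mathbf R$. For $j=1$ the fibre is understood to be $\tilde L$.

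This local diffeomorphism is a diffeomorphism. Indeed, $x_n$ is strictly increasing and onto along each orbit of $\partial_n$. So $\partial_n$ is complete, and its flow identifies $\tilde L$ with $\{x_n=0\}\times\mathbf R$. The hypersurface $\{x_n=0\}$ is connected and has the same property with respect to $(x_2,\dots,x_{n-1})$, and we conclude by induction.

Consequently exactly one point of $\tilde L$, given by $x_2=\dots=x_n=0$, lies over the set $\Gamma=\{p\mid a(p)\in E_{n-1}(p)\}$. The deck transformations fix this point, so $\tilde L=L$.

In the coordinates above, $\Gamma$ is the $x_1$-axis. It is thus a curve transverse to $E_1$ that meets every $1$-leaf exactly once. The projection $M\to\Gamma$ along the leaves is a smooth submersion. In particular $\Gamma$ is connected, so it is $\mathbf R$ or $\mathbf R/\mathbf Z$.

Take this projection as $x_1$. Then $(x_1,\dots,x_n):M\to\Gamma\times\mathbf R^{n-1}$ is a local diffeomorphism that maps each $1$-leaf bijectively onto the corresponding fibre. Hence it is a diffeomorphism. In these coordinates $f_j=x_{j+1}$ for $j<n$, and $b$ is a nonzero multiple of $\partial_n$. Together with (A), this proves theorem 3.2.
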